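# The Cost of Approximate Separability in an Unknown Orthonormal Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic consensus-based optimization (CBO) benefits from additive separability, but objectives are rarely exactly separable, and rarely so in the given coordinates. We determine what it costs to drop both requirements. Let the objective on $\mathbb R^D$ be uniformly within $\eta$ of a sum of functions on unknown orthogonal subspaces of dimension at most $d$. Each component is a smooth convex function plus a Lipschitz function and has a minimizer in a fixed ball. The remainder need only be measurable. For fixed $d$, fixed small $\varepsilon$ and $\eta\le\varepsilon D/4$, the optimal number of evaluations for minimizing to within $\varepsilon D$ is $\exp(\Theta(\log D+\eta^2/D))$. It is therefore polynomial exactly when $\eta=O(\sqrt{D\log D})$. For $\eta$ up to a small multiple of $D$, this order is attained by a rotation-invariant, finite-particle consensus scheme that never estimates the subspaces. We also bound the coefficient of $\eta^2/D$ polynomially in $1/\varepsilon$, using a second method that is efficient in evaluations only.

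**Keywords:** global optimization, derivative-free optimization, additive separability, consensus-based optimization, oracle complexity

**AMS subject classifications:** 65K10, 90C26, 90C56, 68Q17

## 1 Introduction

Minimizing a general nonconvex function of $D$ variables takes exponentially many evaluations, so a scalable method must rely on structure. A guarantee based on structure is useful only if it survives when the structure is imperfect.

Bonandin, Riedl and Veneruso [1] identified additive separability as a structure used by anisotropic CBO [3, 4]. They assume that the objective splits exactly along blocks of coordinates. Their experiments show that performance deteriorates under rotations, and they ask for a method that adapts to the objective. Fiedler and Roith [2] estimate a separating change of variables from Hessians, and leave open what can be guaranteed under approximate separability.

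We treat unknown coordinates and approximate separability together. A *frame* is a family of orthogonal projectors $P_1,\dots,P_L$ with $\sum_\ell P_\ell=I$. Their ranges are denoted by $V_\ell$ and their ranks by $d_\ell$.

**Assumption 1.1** (approximate separability). The objective $\mathcal E:\mathbb R^D\to\mathbb R$ is measurable, and there is a frame with all $d_\ell\le d$ such that
$$\sup_x|\mathcal E(x)-S(x)|\le\eta,\qquad S(x)=\sum_{\ell=1}^LS_\ell(P_\ell x).$$
Here $S_\ell=Q_\ell+R_\ell$ on $V_\ell$, where $Q_\ell$ is convex with $1$-Lipschitz gradient and $R_\ell$ is $\sqrt{d_\ell}$-Lipschitz. Each $S_\ell$ has a global minimizer of norm at most $\sqrt{d_\ell}$.

We write $\mathscr S$ for the class of these functions $S$. The constants only fix units. Up to a constant factor, every rotated Rastrigin function lies in $\mathscr S$ with $d=1$. The remainder may, for example, consist of $\lfloor\eta\rfloor$ terms bounded by one, each discontinuous and involving all variables.

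The task is to find $\hat x$ with
$$\mathcal E(\hat x)\le\inf\mathcal E+\varepsilon D,\tag{1}$$
which is accuracy $\varepsilon$ for the normalized objective $\mathcal E/D$. Let $N^\star$ be the least number of evaluations with which a randomized algorithm achieves (1) with probability at least $3/4$ for every such $\mathcal E$. The algorithm knows $D,d,\varepsilon,\eta$, but not the frame.

Our scheme moves the center $m_h$ of a swarm of $N$ particles. Starting from $m_0\sim\mathcal N(0,I)$, it performs $H$ steps
$$X_h^i=m_h+\tau Z_h^i,\qquad x_{\alpha,h}=\frac{\sum_{i=1}^NX_h^i\,e^{-\alpha\mathcal E(X_h^i)}}{\sum_{i=1}^Ne^{-\alpha\mathcal E(X_h^i)}},\tag{2}$$
$$m_{h+1}=m_h-\lambda(m_h-x_{\alpha,h})\Delta t-m_h\Delta t+\sqrt2\,B_h,\tag{3}$$
with independent $Z_h^i\sim\mathcal N(0,I)$ and $B_h\sim\mathcal N(0,\Delta t\,I)$. This is a version of consensus hopping [5, 6] with a confining drift and a noise shared by all particles. It differs from the anisotropic iteration of [1], and $\lambda\Delta t$ may exceed one. Each evaluation is accompanied by $O(D)$ arithmetic operations.

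### 1.1 Contributions and main result

Throughout, $C$ denotes an absolute constant.

**Theorem 1.2.** Let $1\le d\le D$, $0<\varepsilon\le1/24$ and $0\le\eta\le\varepsilon D/4$. Under Assumption 1.1 the following hold.

1. Let $K=\exp\big(Cd\,\varepsilon^{-2}\log^2(d/\varepsilon)\big)$ and suppose $\eta\le D/K$. For suitable parameters depending only on $D,d,\varepsilon,\eta$, the output $m_H$ of (2)–(3) satisfies (1) with probability at least $3/4$, and
$$H\le K,\qquad NH\le KD\,e^{K\eta^2/D}.$$
2. We have $N^\star+1\ge D/2$. Moreover, even if the frame is given,
$$N^\star+1\ge\frac38\exp\left(\min\left\{\frac{\eta^2}{(12\varepsilon)^{d+2}\,dD},\ \frac{\eta}{8\varepsilon d}\right\}\right).$$
3. With no restriction on arithmetic,
$$\log N^\star\le Cd^2\log(D/\varepsilon)+(d/\varepsilon)^{Cd}\,\eta^2/D.$$
4. If the frame is given, the bound in part 3 improves to $Cd\log(D/\varepsilon)+(C/\varepsilon)^{d+2}\eta^2/D$.

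Since $\eta/(8\varepsilon d)\ge\eta^2/(2\varepsilon^2dD)$ in this range, we obtain the following law.

**Corollary 1.3.** Fix $d$ and $\varepsilon\le1/24$. As $D\to\infty$, uniformly in $0\le\eta\le\varepsilon D/4$,
$$\log N^\star=\Theta\big(\log D+\eta^2/D\big).$$
In this range $N^\star$ is polynomial in $D$ if and only if $\eta=O(\sqrt{D\log D})$. If $\eta=O(\sqrt D)$, then $N^\star=\Theta(D)$.

**Remark 1.4** (scaling). The quantity $\eta^2/D$ acts as a second intrinsic dimension. It vanishes for separable objectives and is of order $D$ when $\eta$ is proportional to $D$, where the full curse of dimensionality returns. For fixed $d$ and $\eta\le\varepsilon^{d+1}D$, its coefficient is of order $\varepsilon^{-(d+2)}$ if the frame is given, and between that and $\varepsilon^{-Cd}$ otherwise. Taking the best of $O(\log(1/\delta))$ runs raises the success probability to $1-\delta$.

The closest earlier results are the following.

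- The bounds of [1] require $\eta=0$ and blocks aligned with the coordinates. They control the $\ell^\infty$ distance to the minimizer. Such a conclusion is unavailable here, because the remainder can hide the minimizer of $\mathcal E$ at any point of $\{S<\min S+\eta\}$.
- The recovery guarantee of [2] allows nonorthogonal directions. It assumes twice differentiable univariate components, accurate Hessians and an identifiability condition. Smooth rotated block-separable functions are minimized through Hessians in [7] and through annealed stochastic gradients in [8]. Liu [9] learns sums of Lipschitz ridge functions from evaluations with inverse polynomial error. In Theorem 1.2 the error may grow with $D$.
- The scale $\sqrt D$ is known in other settings. It appears, up to logarithms and normalization, for approximately convex functions [10, 11] and approximately modular set functions [12]. To our knowledge, the matching bounds for nonconvex components in an unknown frame are new, as is the optimality of a consensus scheme beyond the polynomial regime.

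### 1.2 Organization

Section 2 isolates the properties of $S$ that we use. Section 3 states two propositions and derives part 1 of Theorem 1.2 from them, in a form that also allows couplings on a lattice. Section 4 proves the propositions and parts 2–4. Section 5 concludes.

### 1.3 Related methods

The interpretation of a consensus step as a gradient step comes from [5]. Our addition is its robustness to a large, arbitrary remainder. The discretization argument follows [13, 14]. Controlling free energy through conditional laws on blocks goes back to Holley [15], and condition P3 below resembles Roughgarden's smoothness condition for games [16]. The lower bound uses the hiding technique of [10, 11, 12].

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian measure is $\gamma$, and $Z,Z'$ are independent samples from it. Gaussian smoothing is denoted by $f^s(x)=\mathbb Ef(x+sZ)$. Relative entropy is $\mathrm{KL}$, and $\mathcal I(\rho|\pi)=\int|\nabla\log(d\rho/d\pi)|^2d\rho$.

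A variable $X$ is *$\sigma$-subgaussian* if $\mathbb Ee^{t(X-\mathbb EX)}\le e^{\sigma^2t^2/2}$ for all real $t$. We use these standard facts [17].

- Variables bounded by $\sigma$, and $\sigma$-Lipschitz functions of $Z$, are $\sigma$-subgaussian.
- Subgaussian constants add under sums, and their squares add under independent sums.
- If $h$ is $\sigma$-subgaussian under $\gamma$, then $\int h\,d\nu\le\int h\,d\gamma+\sigma\sqrt{2\,\mathrm{KL}(\nu|\gamma)}$.
- (Gibbs principle.) The probability measure proportional to $e^{-f}\gamma$ minimizes $\nu\mapsto\int f\,d\nu+\mathrm{KL}(\nu|\gamma)$.

## 2 Assumptions on the objective and its components

Additive constants do not affect our algorithms, so we normalize $\min S=0$. Since $\eta\le\varepsilon D/4$, the inequality $S(\hat x)\le\varepsilon D/2$ implies (1).

### 2.1 Consequences of separability

**Definition 2.1.** Let $S=Q+R$, where $Q$ is convex with $1$-Lipschitz gradient and $R$ is Lipschitz. Suppose $S$ has a minimizer $x^*$ with $|x^*|\le\sqrt D$. For $\Lambda\ge1$ and $\omega\ge0$, we call $S$ *$(\Lambda,\omega)$-admissible* if the following hold for some frame.

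- **P1.** For all $x,u$ and $0<s\le1$, the variable $\langle u,\nabla S(x+sZ)\rangle$ is $\Lambda|u|$-subgaussian.
- **P2.** $R$ is $\Lambda$-Lipschitz on every translate of every $V_\ell$.
- **P3.** For all $x,y$,
$$\sum_\ell\big[S(x)-S(x+P_\ell(y-x))\big]\ge S(x)-S(y)-\omega D.$$

**Lemma 2.2.** Every $S\in\mathscr S$ is $(2\sqrt d,0)$-admissible and satisfies
$$S(x)\le2\sqrt D\,|x-x^*|+\tfrac12|x-x^*|^2.\tag{4}$$

*Proof.* P2 is immediate, and P3 holds with equality. The variable $\langle u,\nabla Q(x+sZ)\rangle$ is a $|u|$-Lipschitz function of $Z$. The variable $\langle u,\nabla R(x+sZ)\rangle$ is a sum of independent terms bounded by $\sqrt d\,|P_\ell u|$. This gives P1. Finally, $R$ is $\sqrt D$-Lipschitz, so minimality forces $|\nabla Q(x^*)|\le\sqrt D$, and (4) follows. ∎

**Example 2.3** (lattice couplings). Index the coordinates of $y=Ox$, with $O$ orthogonal, by $D$ points of $\mathbb Z^n$. Let
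$$S(x)=\sum_kS_k(y_k)+\sum_{\{k,k'\}}J_{kk'}(y_k,y_{k'}),$$
where the second sum runs over nearest neighbors. Assume that the $S_k$ are as in Assumption 1.1, that the $J_{kk'}$ are $1$-Lipschitz and bounded by one, and that $S$ has a minimizer of norm at most $\sqrt D$.

Given $\omega>0$, partition the lattice into cubes of side $b=\lceil4n/\omega\rceil$. Some shift of this partition cuts at most $nD/b$ edges. Each cut edge costs at most $4$ in P3, and all other terms cost nothing. The edges split into $2n$ matchings, so the proof of Lemma 2.2 gives P1 with constant $2n+2$. Each partial derivative of $R$ is at most $2n+1$ in absolute value. Hence $S$ is $((2n+2)b^{n/2},\omega)$-admissible.

### 2.2 Regularity after smoothing

**Lemma 2.4.** Let $S$ be $(\Lambda,\omega)$-admissible and $0<s\le1$. Then
$$\|\nabla^2S^s\|\le\Lambda/s,\qquad\|\nabla^3S^s\|\le2\Lambda/s^2,\qquad|S^s-S|\le\Lambda sD,\qquad|\nabla S^s|^2\le2\Lambda S^s/s,$$
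$$S^s(x)\le2\Lambda sD+\frac\Lambda s|x-x^*|^2,\qquad|\nabla S^s(x)|\le\frac\Lambda s\big(3\sqrt D+|x|\big).$$

*Proof.* Gaussian integration by parts gives
$$\langle u,\nabla^2S^s(x)v\rangle=s^{-1}\operatorname{Cov}\big(\langle u,\nabla S(x+sZ)\rangle,\langle v,Z\rangle\big),$$
so P1 yields the first bound. For the second, write $S^s=(S^{s/\sqrt2})^{s/\sqrt2}$ and integrate by parts once more. The third follows from $\partial_sS^s=s\Delta S^s$. The fourth holds for every nonnegative function with $(\Lambda/s)$-Lipschitz gradient. The last two follow by Taylor expansion at $x^*$, where $S^s(x^*)\le\Lambda sD$. ∎

## 3 Discussion of the main result

**Proof strategy.** We first show that the consensus point determines the gradient of the smoothed function $S^\tau$ up to a small error per coordinate, whatever the remainder is. We then show that this precision lets the center of the swarm reach a near-minimizer in a number of steps independent of $D$. The frame enters only the analysis.

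### 3.1 The consensus point as a robust gradient

**Proposition 3.1.** Let $S$ be $(\Lambda,\omega)$-admissible, and let $\mathcal E$ be measurable with $|\mathcal E-S|\le\eta$. Let $\tau,\xi\in(0,1]$ and $G\ge\Lambda$, and set
$$A=\frac{10^6G^4}{\xi^4\tau^2},\qquad\alpha=\max\left\{\frac{100\,\eta}{\xi^2\tau^2D},\ \frac{\xi}{40\,\tau G^2\sqrt D}\right\}.$$
Suppose that $\eta\le D/A$ and $|\nabla S^\tau(m)|\le G\sqrt D$. Then the consensus point $x_\alpha$ of the swarm (2) with center $m$ satisfies
$$\mathbb P\left(\Big|\frac{m-x_\alpha}{\alpha\tau^2}-\nabla S^\tau(m)\Big|>\xi\sqrt D\right)\le\frac{AD}N\,e^{A\eta^2/D}.$$

The nonlinearity of the weights matters. As $N\to\infty$ and then $\alpha\to0$, the estimator tends to the smoothed gradient $\nabla\mathcal E^\tau$. Take the linear function $S(x)=\sum_kx_k$ and $\mathcal E=S+\eta\sin(S/(\tau\sqrt D))$. Then $\mathcal E^\tau=S+\eta e^{-1/2}\sin(S/(\tau\sqrt D))$, whose gradient points against $\nabla S$ on entire slabs once $\eta>\tau\sqrt{eD}$. More samples cannot remove this bias. Proposition 3.1 tolerates $\eta$ proportional to $D$.

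### 3.2 Global convergence with inexact gradients

For $\varepsilon\le1/24$, define
$$\varepsilon_0=\frac\varepsilon{200},\quad\tau=\frac{\varepsilon_0}\Lambda,\quad\beta=\frac{\log(e/\tau)}{\varepsilon_0},\quad\Gamma=e^{\beta^2\Lambda^2},\quad M=1+\frac{\beta\Lambda}\tau,$$
$$\theta=\frac1{10\sqrt\Gamma},\quad\Delta t=\frac{\theta^2}{M^2},\quad H=\left\lceil\frac{2\Gamma\log(3/\tau^2)}{\Delta t}\right\rceil.\tag{5}$$
None of these numbers depends on $D$. From now on, $F=S^\tau$.

**Proposition 3.2.** Let $S$ be $(\Lambda,\varepsilon_0)$-admissible. Let $m_0\sim\gamma$ and
$$m_{h+1}=m_h-(\beta g_h+m_h)\Delta t+\sqrt2\,B_h,$$
where $B_h\sim\mathcal N(0,\Delta t\,I)$ is independent of $(m_j,g_j)_{j\le h}$. Suppose that $\beta|g_h-\nabla F(m_h)|\le\theta\sqrt D$ almost surely. Then
$$\mathbb E|\nabla F(m_h)|^2\le D/\tau^4\quad\text{for all }h,\qquad\mathbb ES(m_H)\le7\varepsilon_0D.$$

### 3.3 Global convergence of the numerical scheme

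**Theorem 3.3.** Let $\varepsilon\le1/24$, let $S$ be $(\Lambda,\varepsilon/200)$-admissible, and let $\mathcal E$ be measurable with $|\mathcal E-S|\le\eta$. Use the parameters (5). Take $A$ and $\alpha$ from Proposition 3.1 with $\xi=\theta/\beta$ and $G=\sqrt{20H}/\tau^2$, and set
$$\lambda=\frac\beta{\alpha\tau^2},\qquad N=\big\lceil20HAD\,e^{A\eta^2/D}\big\rceil.$$
If $\eta\le D/A$, then the output $m_H$ of (2)–(3) satisfies (1) with probability at least $3/4$.

*Proof.* The scheme is the recursion of Proposition 3.2 with $g_h=(m_h-x_{\alpha,h})/(\alpha\tau^2)$. Define an auxiliary process with the same random inputs, replacing $g_h$ by $\nabla F(m_h)$ whenever the two differ by more than $\xi\sqrt D$. Proposition 3.2 applies to this process.

By Markov's inequality, $|\nabla F(m_h)|>G\sqrt D$ has probability at most $1/(20H)$. Outside this event, Proposition 3.1 bounds the conditional probability of a replacement at step $h$ by $1/(20H)$. The two processes therefore agree up to step $H$ with probability at least $0.9$.

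For the auxiliary process, $\mathbb P(S(m_H)>\varepsilon D/2)\le14\varepsilon_0/\varepsilon=0.07$. Since $D/A\le\varepsilon D/4$, the claim follows. ∎

Both $H$ and $A$ are at most $\Gamma^C$. Taking $\Lambda=2\sqrt d$ proves part 1 of Theorem 1.2. By Example 2.3, a bound of the same form holds for lattice couplings in an unknown orthonormal basis, with $K$ depending only on $n$ and $\varepsilon$.

## 4 Proof details for the main results

### 4.1 Proof of Proposition 3.1

Put
$$f(z)=\alpha S(m+\tau z),\quad a=\mathbb E\nabla f(Z)=\alpha\tau\nabla S^\tau(m),\quad\kappa=\alpha\tau\Lambda,$$
$$r=\xi\alpha\tau\sqrt D,\quad k=21\alpha^2\tau^2G^2D.$$
The hypotheses give $\alpha\eta\le r^2/100$ and $\kappa\le\alpha\tau G^2\le\xi/40$. Let $\nu=w\gamma$ be the probability measure with $w(z)\propto e^{-\alpha\mathcal E(m+\tau z)}$, and let $b$ be its mean. Writing $x_\alpha=m+\tau\hat b$, we must bound the probability that $|a+\hat b|>r$.

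*Step 1: size of the weights.* The Maurey–Pisier inequality [19] states that, for convex $\Phi$,
$$\mathbb E\Phi(f(Z)-\mathbb Ef)\le\mathbb E\Phi\big(\tfrac\pi2\langle\nabla f(Z),Z'\rangle\big).$$
Apply it to $\Phi(t)=e^{-4t}$ and integrate over $Z$ using P1. Since $4\pi^2\kappa^2\le1/2$, this gives
$$\mathbb Ee^{-4(f-\mathbb Ef)}\le\mathbb E\exp\big(-2\pi\langle a,Z'\rangle+2\pi^2\kappa^2|Z'|^2\big)\le e^{40(|a|^2+\kappa^2D)}.$$
By Jensen's inequality, $w\le e^{2\alpha\eta}e^{-(f-\mathbb Ef)}$. Hence
$$\|w\|_{L^4(\gamma)}\le e^k,\qquad\mathrm{KL}(\nu|\gamma)\le\log\mathbb Ew^2\le2k.\tag{6}$$

*Step 2: the mean-field consensus point.* Translating $\nu$ by a vector $u$ changes its relative entropy by exactly $\langle b,u\rangle+|u|^2/2$. It changes the integral of $\alpha(\mathcal E-S)(m+\tau z)$ by at most $2\alpha\eta$. With $h_u(z)=f(z+u)-f(z)$, the Gibbs principle therefore gives
$$0\le\int h_u\,d\nu+2\alpha\eta+\langle b,u\rangle+\tfrac12|u|^2.$$
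Almost everywhere, $h_u(z)=\int_0^1\langle\nabla f(z+tu),u\rangle\,dt$. By P1, $h_u$ is thus $\kappa|u|$-subgaussian under $\gamma$. By Lemma 2.4, $\int h_u\,d\gamma\le\langle a,u\rangle+\kappa|u|^2/2$. Using (6), we obtain
$$-\langle a+b,u\rangle\le2\alpha\eta+|u|^2+2\kappa\sqrt k\,|u|.$$
Choose $u$ opposite to $a+b$ and optimize its length. This yields
$$|a+b|\le\sqrt{8\alpha\eta}+2\kappa\sqrt k\le\Big(\frac{\sqrt8}{10}+\frac{\sqrt{21}}{20}\Big)r\le0.6\,r.$$

*Step 3: finitely many particles.* We have
$$\hat b-b=\frac{N^{-1}\sum_iw(Z^i)(Z^i-b)}{N^{-1}\sum_iw(Z^i)}.$$
The denominator has mean one and variance at most $e^{2k}/N$. The numerator is centered. Since $|b|\le\|w\|_{L^2}\le e^k$ and $\mathbb E|Z|^4\le3D^2$, its second moment is at most $6De^{4k}/N$.

By Chebyshev's inequality, the denominator is at least $1/2$ and the numerator has norm at most $0.2\,r$, except with probability
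$$\frac{4e^{2k}}N+\frac{150\,De^{4k}}{Nr^2}\le\frac{154\,e^{4k}}{N(\xi\alpha\tau)^2}.$$
Finally, $(\xi\alpha\tau)^{-2}\le1600\,G^4D/\xi^4$ and $4k\le A\eta^2/D+0.06$, which gives the claim. ∎

### 4.2 Proof of Proposition 3.2

Let $\Psi(x)=\beta F(x)+|x|^2/2$ and $\pi\propto e^{-\Psi}$. The gradient of $\Psi$ is $M$-Lipschitz. The free energy
$$\mathcal F(\rho)=\beta\int F\,d\rho+\mathrm{KL}(\rho|\gamma)$$
differs from $\mathrm{KL}(\rho|\pi)$ by a constant.

**Lemma 4.1.** If $\rho$ has finite entropy and second moment, then $\mathcal F(\rho)\le\Gamma\,\mathcal I(\rho|\pi)+4\beta\varepsilon_0D$.

*Proof.* Smoothing preserves the convexity of $Q$ and the properties P2 and P3. Let $\rho_\ell$ and $\pi_\ell$ be the conditional laws of block $\ell$ given the other blocks.

The potential of $\pi_\ell$ is the sum of $|v|^2/2$, a convex function and a $\beta\Lambda$-Lipschitz function $\phi$. Put
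$$\phi^+(v)=\sup_y\big[\phi(y)-|v-y|^2/4\big].$$
Then $\phi\le\phi^+\le\phi+\beta^2\Lambda^2$, and $\phi^+(v)+|v|^2/4$ is convex. Replacing $\phi$ by $\phi^+$ makes the potential $\tfrac12$-strongly convex, and for such potentials the Bakry–Émery criterion gives $\mathrm{KL}\le\mathcal I$. By the Holley–Stroock lemma, a perturbation of oscillation $\beta^2\Lambda^2$ multiplies this constant by at most $\Gamma$ (see [18] for both results). Summing over the blocks,
$$\Gamma\,\mathcal I(\rho|\pi)\ge\sum_\ell\mathbb E\,\mathrm{KL}(\rho_\ell|\pi_\ell).$$

Let $X\sim\rho$ and $Y\sim q=\mathcal N(x^*,\tau^2I)$ be independent. Let $q_\ell,\gamma_\ell$ be the block marginals of $q,\gamma$. The Gibbs principle on block $\ell$, with competitor $q_\ell$, gives
$$\mathbb E\,\mathrm{KL}(\rho_\ell|\pi_\ell)\ge\beta\,\mathbb E\big[F(X)-F(X+P_\ell(Y-X))\big]+\mathbb E\,\mathrm{KL}(\rho_\ell|\gamma_\ell)-\mathrm{KL}(q_\ell|\gamma_\ell).$$
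Now sum over $\ell$. By P3 and the tensorization inequality $\mathrm{KL}(\rho|\gamma)\le\sum_\ell\mathbb E\,\mathrm{KL}(\rho_\ell|\gamma_\ell)$ [17],
$$\Gamma\,\mathcal I(\rho|\pi)\ge\mathcal F(\rho)-\mathcal F(q)-\beta\varepsilon_0D.$$
It remains to note that $\int F\,dq=S^{\sqrt2\tau}(x^*)\le\sqrt2\,\varepsilon_0D$ and $\mathrm{KL}(q|\gamma)\le D\log(e/\tau)=\beta\varepsilon_0D$. ∎

Write $b_h=\beta g_h+m_h$ and $t_h=h\Delta t$. With a Brownian motion $W$, interpolate the recursion by
$$m(t)=m_h-(t-t_h)b_h+\sqrt2\,(W_t-W_{t_h}),\qquad t_h\le t\le t_{h+1}.$$
Let $\rho_t$ be the law of $m(t)$, and put $e_t=b_h-\nabla\Psi(m(t))$ and $\mathcal I_t=\mathcal I(\rho_t|\pi)$. For $t>t_h$, the law $\rho_t$ is a Gaussian convolution with finite Fisher information, and
$$\partial_t\rho_t=\operatorname{div}\Big(\rho_t\big(\nabla\log(\rho_t/\pi)+\mathbb E[e_t\mid m(t)=\cdot\,]\big)\Big).$$
The chain rule for relative entropy [20] and Young's inequality give
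$$\frac d{dt}\mathcal F(\rho_t)\le-\tfrac34\mathcal I_t+\mathbb E|e_t|^2.$$
The free energy has no upward jump at $t_h$. Indeed, comparison with the stationary Langevin diffusion by Girsanov's theorem gives $\mathcal F(\rho_t)\le\mathcal F(\rho_{t_h})+\frac14\int_{t_h}^t\mathbb E|e_s|^2ds$.

The hypothesis on $g_h$ implies
$$|e_t|\le\theta\sqrt D+M\Delta t\big(|\nabla\Psi(m(t))|+|e_t|\big)+\sqrt2\,M|W_t-W_{t_h}|.$$
Expanding the square in $\mathcal I_t$ and integrating by parts gives $\mathbb E|\nabla\Psi(m(t))|^2\le\mathcal I_t+2MD$. Since $M\Delta t\le1/2$,
$$\mathbb E|e_t|^2\le12\big(\theta^2D+M^2\Delta t^2(\mathcal I_t+2MD)+2M^2\Delta t\,D\big)\le\tfrac14\mathcal I_t+37\theta^2D.$$
Lemma 4.1 and $\beta\varepsilon_0\ge1$ now yield
$$\frac d{dt}\mathcal F(\rho_t)\le-\frac1{2\Gamma}\big(\mathcal F(\rho_t)-5\beta\varepsilon_0D\big).$$
By Lemma 2.4, $\mathcal F(\gamma)\le3\beta\varepsilon_0D/\tau^2$. Hence
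$$\mathbb EF(m_h)\le\varepsilon_0D\big(5+3\tau^{-2}e^{-t_h/(2\Gamma)}\big).$$
Both claims follow, because $|\nabla F|^2\le2\varepsilon_0F/\tau^2$ and $S\le F+\varepsilon_0D$. ∎

### 4.3 Proof of Theorem 1.2, part 2

In both arguments the objective is random, so we may fix the random seed of the algorithm. Suppose it makes $n$ evaluations.

*The linear bound.* Let $\mathcal E(x)=|x|^2/2-\langle a,x\rangle$, with $a$ uniform on the sphere of radius $\sqrt D$. This function lies in $\mathscr S$, as one sees in a basis where $a=(1,\dots,1)$. Assume $n+1\le D$. Orthonormalize the queries and the output in order, adding an arbitrary new direction whenever one of them is redundant. Call the result $u_1,\dots,u_{n+1}$.

Each $u_i$ depends only on the earlier numbers $\langle a,u_j\rangle$. By rotation invariance, $(\langle a,u_i\rangle)_i$ has the law of $n+1$ fixed coordinates of $a$. Success requires $\sum_i\langle a,u_i\rangle^2\ge(1-2\varepsilon)D$. Markov's inequality then gives $n+1\ge\frac34(1-2\varepsilon)D\ge D/2$.

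*The exponential bound.* Use $L=\lfloor D/d\rfloor\ge D/(2d)$ coordinate blocks of size $d$, with the zero function on any remaining coordinates. By a volume argument, the ball of radius $\sqrt d$ in $\mathbb R^d$ contains $M\ge(12\varepsilon)^{-d}\ge2$ points at mutual distance at least $12\varepsilon\sqrt d$. Choose $z_1,\dots,z_L$ independently and uniformly among them, and set
$$S_\ell(v)=-\sqrt d\,\big(6\varepsilon\sqrt d-|v-z_\ell|\big)_+.$$
Let $\bar S(x)=\mathbb ES(x)$. Define $\mathcal E(x)$ as the point of $[S(x)-\eta,S(x)+\eta]$ nearest to $\bar S(x)$. Then Assumption 1.1 holds.

For fixed $x$, the quantity $-S(x)/(6\varepsilon d)$ is a sum of $L$ independent variables in $[0,1]$, each nonzero with probability at most $1/M$. With $t=\eta/(6\varepsilon d)$, Bernstein's inequality gives
$$\mathbb P\big(\mathcal E(x)\ne\bar S(x)\big)\le p:=2\exp\Big(-\min\Big\{\frac{t^2M}{4L},\frac{3t}4\Big\}\Big).$$
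A point with $\mathcal E(x)=\bar S(x)$ violates (1), because $\bar S\ge-3\varepsilon dL$ while $\inf\mathcal E\le-6\varepsilon dL+\eta$.

Run the algorithm on $\bar S$. With probability at least $1-(n+1)p$, the functions $\mathcal E$ and $\bar S$ agree at all its queries and at its output. On this event the run on $\mathcal E$ is identical and fails. Thus $(n+1)p\ge3/4$, which gives the claim since $L\le D/d$. ∎

### 4.4 Proof of Theorem 1.2, part 3

The factor $\Gamma$ in (5) reflects the time a diffusion needs to cross barriers. We avoid it by fitting a separable model near the current point and jumping along the blocks of that model. The main step is to show that these jumps also decrease $F$, although the frame of the model may be wrong.

Keep $\varepsilon_0$, $\tau$ and $F$, with $\Lambda=2\sqrt d$. In this subsection, set
$$s=\frac\tau{\sqrt3},\quad r=\frac{12\sqrt d}{\varepsilon_0},\quad\sigma^2=r^2+2s^2,\quad W=2\Big(\frac{2r}s\Big)^d,$$
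$$c=\frac{\varepsilon_0s^2}{2W\sqrt d\,r^3},\quad\vartheta=\Big(\frac{\varepsilon_0\tau^2}{9\Lambda\sqrt d\,r^2}\Big)^2,\quad H=\Big\lceil\frac{\log(3/\tau^2)}\vartheta\Big\rceil.$$
Thus $1/c=(d/\varepsilon)^{O(d)}$ and $H\le c^{-O(1)}$.

A *model* is a function $T\in\mathscr S$ together with its frame $(\Pi_j)$ and a minimizer $y^*$ of norm at most $\sqrt D$. Given a point $x$, put $v=y^*-x$, $v_j=\Pi_jv$ and $J=\{j:|v_j|\le r\}$. With independent unit-rate Poisson processes $n_j$, define
$$w_t=\sum_{j\in J}n_j(t)\,v_j+t\sum_{j\notin J}v_j.$$
This process has the generator
$$\mathcal A_{T,x}\phi(y)=\langle\nabla\phi(y),v\rangle+\sum_{j\in J}\big[\phi(y+v_j)-\phi(y)-\langle\nabla\phi(y),v_j\rangle\big].$$
We call $T$ *close at $x$* if $g=S-T$ satisfies
$$|\nabla g^\tau(x)|\le c\sqrt D,\qquad\mathbb E|\nabla g^s(x+\sigma Z)|^2\le c^2D.$$

#### 4.4.1 Close models predict the effect of their own jumps

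**Lemma 4.2.** If $T$ is close at $x$, then $|\mathcal A_{T,x}g^\tau(x)|\le c\sqrt D\,|v|+\varepsilon_0D/2$.

*Proof.* Translate so that $x=0$. All sums over $j$ run over $J$. Put $q_j(y)=\langle v_j,\nabla^2g^\tau(y)v_j\rangle$. By Taylor's formula, it suffices to prove $\sum_j|q_j(tv_j)|\le\varepsilon_0D$ for each $t\in[0,1]$.

Let $\mathsf H=\nabla^2g^{\sqrt2s}$ and $U\sim\mathcal N(0,(r^2+s^2)I)$. Since $\mathsf H(y)=s^{-1}\mathbb E[\nabla g^s(y+sZ)Z^\top]$, Bessel's inequality gives $\mathbb E\|\mathsf H(U)\|_F^2\le c^2D/s^2$. The $v_j$ are orthogonal, so
$$\sum_j\mathbb E|\mathsf H(U)v_j|^2\le r^2c^2D/s^2.\tag{7}$$
Let $Y=rZ$ and $Y_j=(I-\Pi_j)Y$. We first bound $q_j$ at $tv_j+Y_j$ and then remove $Y_j$.

*With the Gaussian background.* In dimension at most $d$, the density of $\mathcal N(tv_j,s^2I)$ is at most $W$ times that of $\mathcal N(0,(r^2+s^2)I)$. Hence the law of $tv_j+Y_j+sZ'$ is at most $W$ times the law of $U$. Using $\nabla^2g^\tau(y)=\mathbb E\,\mathsf H(y+sZ')$ and (7),
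$$\sum_j|\mathbb Eq_j(tv_j+Y_j)|\le Wr\sum_j\mathbb E|\mathsf H(U)v_j|\le Wr^2cD/s\le\varepsilon_0D/2.\tag{8}$$

*Removing the background.* The contribution of $T$ to $q_j(y)$ depends only on $\Pi_jy$. Therefore only $S$ contributes to the derivative of $q_j$ in the direction $Y_j$.

Write $\nabla^2S^{\sqrt2s}(y)=\sum_\ell\mathsf H_\ell(P_\ell y)$ in the frame of $S$, and define
$$h_{j\ell}(y)=(I-\Pi_j)\big(\mathsf H_\ell(P_\ell y)-\mathbb E\,\mathsf H_\ell(P_\ell U)\big)v_j.$$
For $u\in[0,1]$, put $X=tv_j+uY_j+sZ'$. The symmetry of third derivatives and integration by parts in $Z'$ give
$$\frac d{du}\mathbb Eq_j(tv_j+uY_j)=\frac1s\sum_\ell\mathbb E\big[\langle P_\ell v_j,Z'\rangle\,\langle Y,h_{j\ell}(X)\rangle\big].\tag{9}$$

The law of $X$ is at most $W$ times a centered Gaussian law with covariance between $s^2I$ and $(r^2+s^2)I$. Projecting onto $V_\ell$ shows that the law of $P_\ell X$ is at most $W^2$ times that of $P_\ell U$. Moreover, $h_{j\ell}$ takes values in the fixed subspace $(I-\Pi_j)V_\ell$, of dimension at most $d$. By the Cauchy–Schwarz inequality, the $\ell$th expectation in (9) has absolute value at most
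$$r\sqrt d\,W\,|P_\ell v_j|\,\big(\mathbb E|h_{j\ell}(U)|^2\big)^{1/2}.$$

The vectors $h_{j\ell}(U)$, $\ell\le L$, are independent and centered. Since $(I-\Pi_j)\nabla^2T^{\sqrt2s}v_j=0$, their sum is the centered version of $(I-\Pi_j)\mathsf H(U)v_j$. Hence $\sum_\ell\mathbb E|h_{j\ell}(U)|^2\le\mathbb E|\mathsf H(U)v_j|^2$. Also, $\sum_{j,\ell}|P_\ell v_j|^2\le r^2D$. Integrating (9) over $u$ and using Cauchy–Schwarz and (7), we obtain
$$\sum_j\big|\mathbb Eq_j(tv_j+Y_j)-q_j(tv_j)\big|\le W\sqrt d\,r^3s^{-2}cD=\varepsilon_0D/2.$$
Together with (8), this proves the lemma. ∎

#### 4.4.2 Finding close models

**Lemma 4.3.** There is $A=c^{-O(1)}$ with the following property. Let $\eta\le D/A$ and $|x|^2\le40HD$. From $(D/c)^{O(d)}e^{A\eta^2/D}$ evaluations one can define a set $\mathcal M$ of models such that, with probability at least $1-1/(20H)$, it contains $S$ and all its members are close at $x$.

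*Proof.* By Lemma 2.4, there is $1\le B\le c^{-O(1)}$ with $\mathbb E|\nabla(S-T)^s(x+\sigma Z)|^4\le B^4D^2$ for every model $T$. Put $p=(c/(2B))^4$ and $\xi=c/10$. Let $\mathcal B$ be the ball of radius $\sigma\sqrt{2D/p}$ around $x$. It contains $x+\sigma Z$ with probability at least $1-p/2$.

There is a finite family $\mathcal V$ of vector fields, with $\log|\mathcal V|\le(D/c)^{O(d)}$, that approximates every $\nabla T^s$ on $\mathcal B$ to within $\xi\sqrt D$. Indeed, $\nabla T^s$ is specified by an orthogonal matrix, the block sizes, and at most $D$ vector fields in dimension at most $d$. Lemma 2.4 bounds the size and Lipschitz constant of these fields. It suffices to round the matrix, and the values of the fields on a grid, with mesh and precision $(c/D)^{O(1)}$.

Draw $n=\lceil(2/p)\log(40H|\mathcal V|)\rceil$ points $x+\sigma Z^i$. Use Proposition 3.1, with $G=c^{-O(1)}$, to estimate $\nabla S^s$ at those in $\mathcal B$, and $\nabla S^\tau$ at $x$. Let $A$ be the larger of the two resulting constants, and use $\lceil40H(n+1)ADe^{A\eta^2/D}\rceil$ particles per estimate. All errors are then at most $\xi\sqrt D$, except with probability $1/(40H)$. Let $\mathcal M$ consist of the models whose corresponding gradients match all estimates to within $\xi\sqrt D$.

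Call a field in $\mathcal V$ bad if it differs from $\nabla S^s$ by more than $3\xi\sqrt D$ on a subset of $\mathcal B$ of sampling probability above $p/2$. Except with probability $1/(40H)$, every bad field shows such a difference at some sample.

Outside both exceptional events, $S\in\mathcal M$, and no field approximating a member of $\mathcal M$ is bad. For $T\in\mathcal M$, we therefore have $|\nabla g^s(x+\sigma Z)|\le4\xi\sqrt D$ with probability at least $1-p$. Consequently,
$$\mathbb E|\nabla g^s(x+\sigma Z)|^2\le16\xi^2D+B^2D\sqrt p\le c^2D.$$
Also $|\nabla g^\tau(x)|\le2\xi\sqrt D$, so $T$ is close at $x$. ∎

#### 4.4.3 The iteration

Assume first that $\eta\le D/A$. Start at $x_0=0$. At the point $x=x_h$, construct $\mathcal M$. Choose $T\in\mathcal M$ for which $\mathcal A_{T,x}T^\tau(x)$ is within $\varepsilon_0D$ of its infimum over $\mathcal M$, and set $x_{h+1}=x+w_\vartheta$. The search for $T$ needs no further evaluations. The algorithm stops if $|x|^2>40HD$ or $\mathcal M$ is empty.

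For the analysis, continue with $T=S$ whenever $|x|^2>40HD$ or the conclusion of Lemma 4.3 fails. Given $x$ and $T$,
$$\mathbb E|x+w_\vartheta|^2\le|x+\vartheta v|^2+\vartheta|v|^2=(1-\vartheta)|x|^2+\vartheta|y^*|^2+\vartheta^2|v|^2.$$
Since $\vartheta\le1/6$, induction gives $\mathbb E|x_h|^2\le2D$. Hence $\mathbb E|v|^2$ and $\mathbb E|x^*-x_h|^2$ are at most $6D$. By Markov's inequality and Lemma 4.3, the modification occurs within $H$ steps with probability at most $0.1$.

*The gain of the true model.* For $T=S$, a block in $J$ contributes to $\mathcal A_{S,x}F(x)$ exactly its share of $F(x^*)-F(x)$. For a block outside $J$, the convexity of $Q_\ell$ and the Lipschitz bound on $R_\ell$ show that the contribution exceeds that share by at most $2\sqrt d\,|v_\ell|\le2\sqrt d\,|v_\ell|^2/r$. Since $F(x^*)\le\varepsilon_0D$,
$$\mathbb E\,\mathcal A_{S,x}F(x)\le-\mathbb EF(x)+2\varepsilon_0D.$$
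The choice of $T$ and Lemma 4.2 then give
$$\mathbb E\,\mathcal A_{T,x}F(x)\le-\mathbb EF(x)+4\varepsilon_0D.\tag{10}$$

*The interaction of jumps.* The gradient of $\mathcal A_{T,x}F$ at $y$ is
$$\nabla^2F(y)v+\sum_{j\in J}\big[\nabla F(y+v_j)-\nabla F(y)-\nabla^2F(y)v_j\big].$$
By separability and Lemma 2.4, the projection of the sum onto $V_\ell$ has norm at most
$$\Lambda\tau^{-2}\sum_{j\in J}|P_\ell v_j|^2\le\Lambda\tau^{-2}r^2d_\ell.$$
So $\mathcal A_{T,x}F$ is Lipschitz with constant $\Lambda\tau^{-2}(|v|+r^2\sqrt{dD})$. Since $\mathbb E|w_t|\le\sqrt{2t}\,|v|$ for $t\le1$, Dynkin's formula gives, conditionally on $x$ and $T$,
$$\mathbb EF(x+w_\vartheta)\le F(x)+\vartheta\,\mathcal A_{T,x}F(x)+\vartheta^{3/2}\Lambda\tau^{-2}|v|\big(|v|+r^2\sqrt{dD}\big).$$
By the choice of $\vartheta$, the last term has expectation at most $\vartheta\varepsilon_0D$. With (10),
$$\mathbb EF(x_{h+1})\le(1-\vartheta)\,\mathbb EF(x_h)+5\vartheta\varepsilon_0D.$$
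Since $F(0)\le3\varepsilon_0D/\tau^2$, we conclude that $\mathbb ES(x_H)\le7\varepsilon_0D$. As in Theorem 3.3, the success probability is at least $3/4$. The number of evaluations is $(D/c)^{O(d)}e^{A\eta^2/D}$, as required.

If $\eta>D/A$, evaluate $\mathcal E$ on an $(\varepsilon\sqrt D/5)$-net of the ball of radius $\sqrt D$, of size at most $(11/\varepsilon)^D$. By (4), the best point satisfies (1). The logarithm of the cost is at most $A^2\log(11/\varepsilon)\,\eta^2/D$. ∎

### 4.5 Proof of Theorem 1.2, part 4

If $\eta>\varepsilon D/32$, the net just used suffices. Otherwise, choose in each $V_\ell$ an $(\varepsilon\sqrt{d_\ell}/10)$-net of the ball of radius $\sqrt{d_\ell}$, with at most $M=(21/\varepsilon)^d$ points of that ball. Let $\mu=\bigotimes_\ell\mu_\ell$ be the uniform measure on the product grid. By (4), $S\le6D$ on the grid, and $S\le\varepsilon D/4$ at one of its points. Put
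$$\vartheta=\max\Big\{\frac{32\eta}{\varepsilon D},\frac1{\sqrt{DM}}\Big\},\qquad p=\Big(\frac{\vartheta\varepsilon}{208}\Big)^2e^{-DM\vartheta^2}.$$
Evaluate $\mathcal E$ at $n=\lceil CDMp^{-1}\log(2/p)\rceil$ samples from $\mu$. By linear programming, find an additive function $f$ on the grid, of oscillation at most $6D$, that is within $\eta$ of all observed values. The function $S$ is feasible. Return a minimizer $\hat x$ of $f$.

The difference $g=f-S$ is additive, with $|g|\le2\eta$ on the samples and $|g|\le13D$ on the grid. Additive functions form a space of dimension at most $DM$, so the sets $\{\pm g>2\eta\}$ form a class of VC dimension $O(DM)$. By the $\epsilon$-net theorem [21], with probability at least $3/4$ the samples meet every such set of measure above $p/2$. In that case $\mu(|g|>2\eta)\le p$.

For a grid point $x$, let $\mu_x=\bigotimes_\ell\big((1-\vartheta)\mu_\ell+\vartheta\delta_{P_\ell x}\big)$. Then $\int(d\mu_x/d\mu)^2d\mu\le e^{DM\vartheta^2}$. By additivity and the Cauchy–Schwarz inequality,
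$$\Big|\vartheta g(x)+(1-\vartheta)\int g\,d\mu\Big|=\Big|\int g\,d\mu_x\Big|\le2\eta+13D\sqrt{p\,e^{DM\vartheta^2}}\le\frac{\vartheta\varepsilon D}8.$$
Thus $g$ has oscillation at most $\varepsilon D/4$, and $S(\hat x)\le\varepsilon D/2$. Since $DM\vartheta^2\le1+1024M\eta^2/(\varepsilon^2D)$, the stated bound on $\log n$ follows. ∎

## 5 Conclusions

Under Assumption 1.1, at fixed block size and fixed accuracy per coordinate, a deviation $\eta$ from separability adds $\Theta(\eta^2/D)$ to the logarithm of the evaluation cost. An unknown orthonormal frame does not change this order. A consensus scheme attains it for $\eta$ up to a small multiple of $D$, with no alignment of its noise.

The dependence on the accuracy is not fully settled. The constant $K$ of the consensus scheme is very large and grows exponentially in $1/\varepsilon$. The method of Section 4.4 has polynomial dependence, but we give no efficient implementation of its model search. It remains open whether one method can have both advantages, and whether the exponent $d+2$ is attainable when the frame is unknown.
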